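# Parametric Spectral Correlations in the Fourier Domain: the Singularity to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the velocity correlation of one level of $H_1\cos\varphi+H_2\sin\varphi$, where $H_1,H_2$ are independent GOE, GUE or GSE matrices. We prove that it has an asymptotic expansion to all orders at $\varphi=0$, uniform in the rank and in the level when the phase is measured on a local scale. In the bulk, the scaling function exists and its Fourier transform has a complete expansion at infinity. The first two terms of this tail are computed in each symmetry class. For GOE we also compute the third, which is produced by triple degeneracies. For GUE and GSE no logarithm occurs at any order. At fixed rank, a complete expansion of the correlation holds for every periodic ensemble with a smooth, rapidly decreasing two-phase density.

## I. Introduction

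This paper deals with the eigenvalues $e_1(\varphi)\le\dots\le e_N(\varphi)$ of a random matrix that is periodic in a phase. Such families model disordered or chaotic quantum systems subject to an external parameter. The motion of one level is described by
$$C(\varphi)=\Delta^{-2}\big\langle\overline{e_i'(\varphi')e_i'(\varphi'+\varphi)}\big\rangle=\sum_nc_ne^{in\varphi}.\tag{1.1}$$
Here the bar averages over $\varphi'$, the brackets average over the ensemble, and $\Delta$ is the local mean spacing. Put $c=C(0)$ and $X=\pi\varphi\sqrt c$. Scaling theory [1] predicts $C\approx c\,\Phi_\beta(X)$, where $\beta=1,2,4$ labels the symmetry class. The corresponding function in the Fourier domain is
$$P_\beta(t)=(2\pi^2)^{-1}\int\Phi_\beta(X)e^{-itX/\pi}dX.\tag{1.2}$$

Guarneri, Życzkowski, Zakrzewski, Molinari and Casati [2] argued that $P_\beta(t)\sim\alpha t^{-2-\beta}$, so that $\Phi_\beta$ is singular at the origin. Their argument is heuristic and leaves $\alpha$ undetermined. They also solved the GOE and GUE cases of rank 2 exactly.

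The curvature distribution [3] gives the regular $X^2$ term for $\beta=2,4$, and densities of narrow avoided crossings and branch points were calculated in [4]. For $\beta=2$, Smolyarenko and Simons [5] derived an integral of Fredholm determinants for $\Phi_2$, without extracting its singular terms. A review is [6]. The opposite regime of long times is treated for $\beta=2$ in [7].

For the Gaussian ensembles in the bulk, we prove that $\Phi_\beta$ exists and that $P_\beta$ has an expansion to all orders. It begins
$$\begin{aligned}
P_1(t)&=\frac{\pi^2}{2t^3}+\frac{3\pi^4}{2t^5}-\frac{72\sqrt3\,\pi^{5/2}}{5t^6}+O(t^{-7}),\\
P_2(t)&=\frac{128\sqrt\pi}{3t^4}\Big(1+\frac{12\pi^2}{5t^2}+O(t^{-4})\Big),\\
P_4(t)&=\frac{2^{17}\pi^{5/2}}{45t^6}\Big(1-\frac{576\pi^2}{35t^2}+O(t^{-4})\Big).
\end{aligned}\tag{1.3}$$
The $t^{-6}$ term of $P_1$ comes from encounters of three levels, which the two-level analysis of [2] leaves out.

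Section II treats matrices of fixed rank with a general smooth density. Section III makes the expansion uniform in $N$ for the Gaussian ensembles and relates its coefficients to spacing distributions. Section IV takes the scaling limit and ends with the main result, Theorem 4. The constants are fixed in the Appendix, by calculations for ranks 2 and 3.

## II. Fourier Analysis

The tail of a Fourier transform is determined by the singularities of the function. It is convenient to look for them in
$$M(\varphi)=\big\langle\overline{(e_i(\varphi'+\varphi)-e_i(\varphi'))^2}\big\rangle,\qquad C=\frac{M''}{2\Delta^2}.\tag{2.1}$$

Let $\mathcal H_k$ be the space of self-adjoint $k\times k$ real, complex or quaternion matrices. Their eigenvalues are $\lambda_1\le\dots\le\lambda_k$, with Kramers pairs counted once, and $|A|^2=\sum\lambda_a^2$. A superscript $0$ denotes the traceless part. The dimension of $\mathcal H_k^0$ is
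$$d_k=k-1+\tfrac12\beta k(k-1).$$

A *weight* is a Schwartz function $w(A,B,\epsilon)$ on $\mathcal H_k^0\times\mathcal H_k\times\mathbb R$ that is even in $\epsilon$. Only $|\epsilon|\le1$ matters, so cutoffs in $\epsilon$ outside this range are inserted without mention. Define
$$D_a=\Big(\frac{\lambda_a(A+\epsilon B)-\lambda_a(A-\epsilon B)}{2\epsilon}\Big)^2\le|B|^2,\qquad J_a[w](\epsilon)=\int D_a\,w\,dA\,dB.\tag{2.2}$$

With $\mathbb N=\{0,1,\dots\}$, put $E_1=2\mathbb N$, $E_2=d_2+2\mathbb N$, and $E_k=d_k+\mathbb N$ for $k\ge3$. For an integer $L$, let $V_L^k$ be the span of the functions
$$\epsilon^p\ln^j\epsilon,\qquad p<L,\quad 0\le j<\#\{k'\le k:\ p\in E_{k'}\}.$$
Write $V_L=\bigcup_kV^k_L$. The *reduced* spaces are defined in the same way, with $E_k=d_k+2\mathbb N$ for every $k$.

We set $\Lambda(\epsilon)=\ln\epsilon$ for $\beta=1$ and $\Lambda=1$ otherwise. Finally, $\chi$ is a smooth function equal to $1$ on $[0,1]$, strictly decreasing on $[1,2]$, and zero afterwards.

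### A. Degenerate levels

**Proposition 1.**

(a) For $0<\epsilon\le1$, $J_a[w]=T[w]+O(\epsilon^{L-1/2})$ with $T[w]\in V_L^k$. The coefficients and the error constant are bounded by a Schwartz seminorm of $w$.

(b) For $k\ge2$ and modulo $V_L^{k-1}$, the term of order $d_k+n$ depends only on the part of degree $n$ of the Taylor series of $w$ in $(A,\epsilon)$ at $(0,0)$.

(c) The expansion of $\sum_aJ_a[w]$ lies in the reduced space.

*Proof.* We use induction on $k$, with a scaling argument in the manner of [8]. For $k=1$, $J_1[w]$ is smooth and even.

*Weights supported in $1\le|A|\le2$.* By a partition of unity we may assume that $w$ is supported near one matrix $A_*\ne0$. Multiplying by a normalized bump function of the trace, we let $A$ vary in $\mathcal H_k$.

Let $\Pi_*$ be the eigenprojection of $A_*$ for $\lambda_a(A_*)$. Its rank is some $k'<k$. Let $\Pi(H)$ be its continuation to nearby $H$. The effective Hamiltonian of des Cloizeaux [9] is
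$$\Psi(H)=S_0^{-1/2}S_1S_0^{-1/2}\in\mathcal H_{k'},\qquad S_j=\Pi_*H^j\Pi(H)\Pi_*.\tag{2.3}$$
Since $\Pi(H)\Pi_*S_0^{-1/2}$ is an isometry onto the range of $\Pi(H)$, the eigenvalues of $\Psi(H)$ are those of $H$ in the cluster.

The map $\Psi$ is a submersion at $A_*$, because it reproduces perturbations inside the block. Hence near $A_*$ it is the first component of a global diffeomorphism $\hat\Psi$ that is affine outside a ball. Replacing $\lambda_a$ by the corresponding eigenvalue of this component changes the integrand only where $|\epsilon B|$ is bounded below. The resulting error is $O(\epsilon^L)$.

Now change variables by $A'\pm\epsilon B'=\hat\Psi(A\pm\epsilon B)$. We have $B'=\frac12\int_{-1}^1d\hat\Psi(A+u\epsilon B)B\,du$, and the inverse map has the same form. So this change is smooth and even in $\epsilon$, and it preserves weights. Integrating out the superfluous coordinates leaves an integral (2.2) of rank $k'$. Thus (a) and (c) hold for these weights with $k-1$ in place of $k$.

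*General weights.* Put $d=d_k$ and $w_\rho(A,B,\delta)=-|A|\chi'(|A|)\,w(\rho A,B,\rho\delta)$. As $D_a$ is invariant under joint dilation of $A$ and $\epsilon$,
$$J_a[w](\epsilon)=\epsilon^d\!\int D_a(A,B,1)\chi(|A|)w(\epsilon A,B,\epsilon)\,dA\,dB+\int_\epsilon^\infty\rho^dJ_a[w_\rho](\epsilon/\rho)\frac{d\rho}\rho.\tag{2.4}$$
The first term is $\epsilon^d$ times a smooth function. In the second, use Taylor's formula to write
$$w_\rho=1_{\rho\le1}\sum_{n<L-d}\rho^nw^{(n)}+\tilde w_\rho .$$
Every seminorm of $\rho^d\tilde w_\rho$ is $O(\rho^L)$ at zero and decreases rapidly at infinity. By the preceding case, $\tilde w_\rho$ contributes
$$\int_0^\infty\rho^dT[\tilde w_\rho](\epsilon/\rho)\frac{d\rho}\rho+O(\epsilon^{L-1/2}),\tag{2.5}$$
and this integral belongs to $V_L^{k-1}$.

The term $w^{(n)}$ contributes $\epsilon^{d+n}\int_\epsilon^1\delta^{-d-n-1}J_a[w^{(n)}](\delta)\,d\delta$. Insert the expansion of $J_a[w^{(n)}]$. Up to $O(\epsilon^{L-1/2})$, we get an element of $V_L^{k-1}$, a multiple of $\epsilon^{d+n}$, and one more logarithm if the power $d+n$ was already present. This proves (b), and (a) for $k\ge3$.

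The function $\sum_aD_a$ is even in $A$, so in (c) we may take $w$ even in $A$. Then only even $n$ occur, which proves (c).

For $k=2$, put $u=(|A+\epsilon B^0|-|A-\epsilon B^0|)/2\epsilon$. Then
$$D_{1,2}=\tfrac14(\operatorname{tr}B)^2\mp2^{-1/2}u\operatorname{tr}B+\tfrac12u^2 .$$
The first two terms give smooth even functions of $\epsilon$; for the second, translate $A$ by $\mp\epsilon B^0$. Since $u^2$ is even in $A$, again only even $n$ occur. ∎

### B. General ensembles

**Theorem 1.** Let $H(\varphi)\in\mathcal H_N$ be a periodic $C^1$ random family with $\langle\overline{|H'|^2}\rangle<\infty$, where $N$ is fixed. For $\varphi'$ uniform and independent of $H$, put
$$A=\tfrac12\big(H(\varphi'+\epsilon)+H(\varphi'-\epsilon)\big)^0,\qquad B=\tfrac1{2\epsilon}\big(H(\varphi'+\epsilon)-H(\varphi'-\epsilon)\big).$$
Assume that for small $\epsilon$ the joint density of $(A,B)$ is a weight $w$.

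Then for every $L$, as $\varphi\downarrow0$, $C(\varphi)$ equals an element of $V_L^N$ up to $O(\varphi^{L-1/2})$. The coefficient of $\varphi^{\beta+1}\Lambda(\varphi)$ is nonzero if $w(A,B,0)>0$ at some point where $\lambda_i(A)$ is exactly double.

*Proof.* We have $M(2\epsilon)=4\epsilon^2J_i[w](\epsilon)$. The substitution $B\to B/\epsilon$ shows that $\epsilon\partial_\epsilon J_i[w]=J_i[w']$ for another weight $w'$. So the expansion may be differentiated.

Let $\mathfrak c[w]$ be the coefficient of $\epsilon^{d_2}\Lambda(\epsilon)$ in $J_i[w]$. For rank 2 it depends only on $v(B)=w(0,B,0)$. Let $\phi(\epsilon)=\int u^2e^{-|A|^2}dA$, evaluated at $|B^0|=1$. This function has an expansion, as one sees from the weight $v(B)e^{-|A|^2/|B^0|^2}$ with $v$ compactly supported away from $B^0=0$. For the weight $v(B)e^{-|A|^2}$, the integral of $u^2$ is $\int v|B^0|^2\phi(\epsilon|B^0|)dB$. Hence
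$$\mathfrak c[w]=\mathfrak c_*\int v(B)|B^0|^{\beta+3}dB,$$
and $\mathfrak c_*\neq0$ by the Gaussian example (A.2).

For higher rank, take $L=d_2+1$ in (2.5). This gives $\mathfrak c[w]=\int_0^\infty\rho^{d_k-d_2-1}\mathfrak c[w_\rho]\,d\rho$. Every step of the induction preserves $w\ge0$, so all contributions have the sign of $\mathfrak c_*$. The hypothesis makes their total nonzero. ∎

## III. Stationary Ensembles

From now on $H(\varphi)=A\cos\varphi+B\sin\varphi$, where $A,B\in\mathcal H_N$ are independent with density proportional to $e^{-|A|^2/2}$. Level velocities are then standard Gaussian, so $c=\Delta^{-2}$. Stationarity gives
$$M(\varphi)=\frac{4\epsilon^2}{1+\epsilon^2}\,G(\epsilon),\qquad G=\langle D_i\rangle,\qquad\epsilon=\tan\frac\varphi2.\tag{3.1}$$
Integrating the velocity also gives $\|D_i\|_2\lesssim1$ for $\epsilon\le1$. Here $\|\cdot\|_q$ is the norm in $L^q$ of the ensemble. Implicit constants do not depend on $N$ or $i$, unless $N$ is said to be fixed.

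Let $x_1<\dots<x_N$ be the eigenvalues of $A$. Their density is proportional to $\prod_{j<l}(x_l-x_j)^\beta e^{-\sum x_j^2/2}$. As the local scale we take any $\ell>0$ with
$$\ell^{-2}\ge1+\sum_{j\ne i}\langle x_j-x_i\rangle^{-2}.\tag{3.2}$$

### A. Level repulsion

The first statement below is a classical moment comparison for log-concave functions [10].

**Lemma 1.** Suppose a random vector has density $y^n$ times a log-concave function, where $y$ is a linear function that is positive on the support. Then $\|1/y\|_q\lesssim1/\langle y\rangle$ for $1\le q\le n+\frac12$, with a constant depending only on $q$. This applies to $y=|x_j-x_i|$ with $n=\beta|j-i|$.

*Proof.* Marginals of log-concave functions are log-concave, so $y$ has density $y^nf(y)$ with $f$ log-concave. Compare it with the gamma density $ay^ne^{-by}$ of the same mean. The first density exceeds the second on an interval, and their masses and means agree. Subtracting a chord shows that convex functions have the smaller mean under the first. Hence
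$$\langle y^{-q}\rangle\le\langle y\rangle^{-q}(n+1)^q\,\Gamma(n+1-q)/\Gamma(n+1).$$
For the last statement take $i<l<j$, $u=x_l-x_i$ and $v=x_j-x_l$. Then $uv=y\cdot uv/(u+v)$, and $uv/(u+v)$ is concave. ∎

### B. Distant levels

Let $I$ be an interval of $k$ indices and $m$ the mean of $(x_j)_{j\in I}$. Put
$$g_j=(x_j-m)^{-1}\ \ (j\notin I),\qquad\sigma^2=\sum g_j^2,\qquad\tau=\sum g_j .$$
By invariance we may write
$$A=m+\begin{pmatrix}A_I&0\\0&g^{-1}\end{pmatrix},\qquad B=\begin{pmatrix}B_I&b^*\\b&B_c\end{pmatrix},$$
where $A_I$ is traceless and uniformly rotated, and $B$ is still independent of $A$. Define the self-energy with its mean drift removed:
$$\Sigma(z,\epsilon)=\tfrac\beta2\tau+b^*\big(z-\tfrac\beta2\tau\epsilon^2-g^{-1}-\epsilon B_c\big)^{-1}b .$$

**Lemma 2.** For every fixed finite real sequence $g$ there is a random $Z(b,B_c)\ge1$ with the following property. For complex $|z|,|\epsilon|\le r:=1/(\sigma Z)$, the inverse above exists and $\|\Sigma\|\le1/r$. Moreover $\|Z\|_q$ is bounded in terms of $q$ and $k$ only.

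*Proof.* By scaling assume $\sigma=1$. For $\beta=4$, $\det$ means the Moore determinant, extended polynomially to complex parameters. Its square is the determinant of the complex representation.

*Step 1.* For a complex sequence $h$ put $h_S=\prod_{j\in S}h_j$, and let
$$p_n(h)=\sum_{|S|=n}h_S\det B_S$$
be the part of degree $n$ of $\det(1+hB)$. Assume $|\sum h_j|\le1$ and $\sum|h_j|^2\le1$.

The mean $\langle\det B_S\det B_T\rangle$ depends only on $|S\cap T|$, and its modulus is at most $\langle(|B_S|^2/n)^n\rangle\le(4n)^n$. By binomial inversion it equals $\sum_{U\subset S\cap T}\psi(|U|)$ with $|\psi|\le(8n)^n$. Therefore
$$\langle|p_n|^2\rangle=\sum_{|U|\le n}\psi(|U|)\,|h_U|^2\,|s_{n-|U|}(h|_{U^c})|^2,$$
where $s_l$ is the elementary symmetric polynomial.

Use $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ and apply Cauchy's estimate to $\prod_{j\notin U}(1+\zeta h_j)$ on $|\zeta|=\sqrt n$. This gives $|s_l|\le e^{3n}n^{-l/2}$. Also $\sum_{|U|=l}|h_U|^2\le1/l!$. It follows that $\langle|p_n|^2\rangle\le(8e^7)^n$.

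By hypercontractivity [11], $\|p_n\|_q\le(q-1)^{n/2}\|p_n\|_2$ for $q\ge2$. So $\det(1+hB)$ is bounded in $L^q$ whenever $|\sum h_j|$ and $\sum|h_j|^2$ are small in terms of $q$.

*Step 2.* Suppose $|\sum g_j|\le1$ and $\sum g_j^2\le3$. With $h_j=\epsilon g_j/(1-zg_j)$,
$$\det(1+g(\epsilon B-z))=\prod_j(1-zg_j)\,\det(1+hB).$$
By Step 1 this is bounded in $L^q$ on a bidisc in $(z,\epsilon)$ whose size depends only on $q$.

*Step 3.* Suppose only that $\sum g_j^2\le2$ and $|\sum g_j-\tau|\le1$. Adjoin $n$ new indices with $g_j=-\tau/n$, so that Step 2 applies for large $n$. Take the Schur complement of the new block and let $n\to\infty$. By the law of large numbers, the modulus of the determinant converges in probability to that of
$$\mathcal D=e^{\tau z-\beta\tau^2\epsilon^2/4}\det\big(1+g(\epsilon B_c-z+\tfrac\beta2\tau\epsilon^2)\big).$$
By Fatou's lemma $\mathcal D$ obeys the same $L^q$ bound. By subharmonicity so does its supremum $Z_0$ on half the bidisc. Since $\mathcal D(0,0)=1$, we have $|\mathcal D|\ge\frac12$ on a bidisc of radius $\gtrsim1/Z_0$.

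*Step 4.* For a unit vector $v$, border $B_c$ with the column $bv$ and an independent Gaussian diagonal entry $B_{00}$. Give the new index the value $g_0=1$ and keep the same $\tau$. Step 3 applies to the resulting function $\mathcal D_v$, whose supremum we call $Z_v$. Schur's formula gives
$$\mathcal D_v/\mathcal D=1+\epsilon B_{00}-z+\epsilon^2v^*\Sigma v .$$
By the maximum principle in $\epsilon$, $|v^*\Sigma v|\lesssim Z_0^2(Z_v+1+|B_{00}|)$ on the last bidisc. Finitely many $v$ determine $\Sigma$ by polarization. This bounds every moment of the least admissible $Z$. ∎

Put $W=A_I+\epsilon B_I$. The $I$-block of the resolvent of $A+\epsilon B-m+\frac\beta2\tau\epsilon^2$ is $(z-W-\epsilon^2\Sigma)^{-1}$. Let $|W|$ and $|\epsilon|$ be less than a small multiple of $r$. Then no eigenvalue meets the circle $|z|=r/2$, so by continuity this circle encloses exactly the eigenvalues with indices in $I$.

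Integration over the circle gives $S_0=1+O(\epsilon^2/r^2)$ and $S_1=W+O(\epsilon^2/r)$ in (2.3). The enclosed eigenvalues are therefore those of
$$\Psi=W+\epsilon^2R(W,\epsilon),\qquad R\text{ analytic},\quad|R|\lesssim1/r.\tag{3.3}$$
Expanding the same integrals gives, to first order in $(W,\epsilon)$,
$$R=\big(\tfrac\beta2\tau-b^*gb\big)+\epsilon\,b^*gB_cgb-\tfrac12\big(b^*g^2b\,W+W\,b^*g^2b\big)+\dots\tag{3.4}$$

We also need the joint law of $A_I$ and $(m,(x_j)_{j\notin I})$. It is $q_If(A_I)\,dA_I\,d\mathbb P_0$, where $q_I$ is a constant and
$$f(A_I)=e^{-|A_I|^2/2}\prod_{j\notin I}\det(1-g_jA_I)^\beta.\tag{3.5}$$
We set $f=0$ unless the cluster lies between its neighbours. The probability measure $\mathbb P_0$, with mean $\langle\cdot\rangle_0$, has density proportional to
$$e^{-km^2/2}\prod_{j\notin I}|x_j-m|^{k\beta}e^{-x_j^2/2}\prod_{j<l,\ j,l\notin I}(x_l-x_j)^\beta$$
on the ordered region. Since $\operatorname{tr}A_I=0$, we have $0\le f\le1$, and the series of $\ln f$ has no linear term.

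### C. Spectral correlations

**Theorem 2.** For the Gaussian ensembles, and for all $L$, $N$, $i$ and $\ell$ as in (3.2), there is $T\in V_L$ with
$$C(\varphi)/c=T(\varphi/\ell)+O\big((\varphi/\ell)^{L-1/2}\big),\qquad0<\varphi\le\ell .$$
The coefficients and the error constant are bounded in terms of $L$ alone. For $\beta=2,4$, $T$ contains no logarithm.

*Proof. Clusters.* Put $n=16L^2$ and let $\eta$ be small. For intervals with $k=|I|\le2n$ define
$$\eta_k=\ell\eta^{2-k/2n},\qquad\zeta_I=\chi(|A_I|/\eta_k),\qquad\chi_I=\zeta_I\prod_{I'\supsetneq I,\ |I'|\le2n}(1-\zeta_{I'}).$$
Let $\mathcal B$ be the event $\sum_{|j-i|\ge n}(x_j-x_i)^{-2}>(10\ell\eta)^{-2}$. Lemma 1 with $q=n$ gives $\mathbb P(\mathcal B)\lesssim\eta^n$.

Outside $\mathcal B$, an interval $I\ni i$ with $\zeta_I>0$ lies in $(i-n,i+n)$. If two such intervals are not nested, their union has $\zeta=1$, because $\eta_{k-1}\ll\eta_k$. Take a maximal $I_*\ni i$ with $\zeta_{I_*}=1$. The intervals $I\ni i$ with $\chi_I>0$ then form a chain starting at $I_*$. The sum telescopes, and $\sum_{I\ni i,\,|I|<2n}\chi_I=1$.

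If $\chi_I>0$ outside $\mathcal B$, both neighbours of the cluster are at distance at least $\eta_{k+1}/2$ from $m$. Hence $\sigma\lesssim1/\eta_{k+1}$. Let $\mathcal G_I$ be the event $\sigma Z\eta_k\le a_0$, for a small constant $a_0$. By Lemma 2, the probability that $\chi_I>0$ while $\mathcal G_I$ fails is $O(\eta^n)$. The Cauchy–Schwarz inequality now gives
$$G(\epsilon)=\sum_{I\ni i,\ |I|<2n}\langle D_i\chi_I1_{\mathcal G_I}\rangle+O(\eta^{n/2}).\tag{3.6}$$

*Reduction to rank $k$.* Condition on $m$, $(x_j)_{j\notin I}$, $b$ and $B_c$. These determine $\mathcal G_I$. Measure $A_I$ and $\epsilon$ in units of $\eta_k$.

For $I'\supset I$, the quantity $|A_{I'}|^2-|A_I|^2$ is fixed by the conditioning. Thus $\chi_I$ is a smooth function of $|A_I|^2$ with bounded derivatives. On $\mathcal G_I$ the normalized density (3.5) also has bounded derivatives for $|A_I|\le3$. The rescaled $R$ and its derivatives are $O(a_0)$ for $|W|,|\epsilon|\le5$.

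Cut $R$ off smoothly between $|W|=3$ and $|W|=4$. This affects only the event $|\epsilon B_I|>1$, at a cost $O(\epsilon^L)$. With $R_\pm=R(A_I\pm\epsilon B_I,\pm\epsilon)$, set
$$A'=A_I+\tfrac12\epsilon^2(R_++R_-)^0,\qquad B'=B_I+\tfrac12\epsilon(R_+-R_-).\tag{3.7}$$
This map is even in $\epsilon$, and for each $|\epsilon|\le2$ it is $C^1$-close to the identity. Its derivatives grow at most polynomially, so it preserves weights. The two effective Hamiltonians are $A'\pm\epsilon B'$ plus a common scalar.

So the conditional mean in (3.6) is $J_a[w_I](\epsilon/\eta_k)+O((\epsilon/\eta_k)^L)$, in the original units. Here $a$ is the position of $i$ in $I$. The weight $w_I$ does not depend on $a$, and its seminorms are uniformly bounded. Proposition 1 yields $T_\eta\in V_L$ with
$$G(\epsilon)=T_\eta(\epsilon/\ell)+O\big((\epsilon/\ell\eta^2)^{L-1/2}+\eta^{n/2}\big),\qquad0<\epsilon\le\ell\eta^2.\tag{3.8}$$

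*Removal of $\eta$.* Put $u=\eta^{8L}$. For $\epsilon/\ell\le u$ the error in (3.8) is $O(u^{L-3/4})$. Let $u$ run through a dyadic sequence. Consecutive functions $T_\eta$ differ by $O(u^{L-3/4})$ on $(0,u/2]$. Since $V_L$ is finite-dimensional and dilation invariant, their coefficients of order $p$ differ by $O(u^{L-3/4-p}|\ln u|^{L})$.

These differences are summable. Hence $T_\eta$ converges along the sequence, and its limit has bounded coefficients and approximates $G$ to order $(\epsilon/\ell)^{L-1}$. As $L$ is arbitrary, $G$ has a complete uniform expansion. By (3.1), so does $M$.

*Differentiation.* Let $w_j$ be the squared norm of the component of Hermite degree $j$ of $\lambda_i(A)$. Then $\sum jw_j=\langle|\nabla\lambda_i|^2\rangle=1$, and Mehler's formula gives
$$M=2\sum_jw_j(1-e^{-j\theta}),\qquad\theta=-\ln\cos\varphi.\tag{3.9}$$
Thus $M$ is analytic, with $|M|\le2|\varphi|^2$, for $|\arg\varphi|<\pi/8$ and $|\varphi|<\frac12$. In particular $|M^{(j)}|\lesssim\varphi^{2-j}$ for $0<\varphi\le\frac14$.

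A remainder $\mathcal R$ of the expansion of $M$ obeys the same bounds. On $[\varphi,2\varphi]$, Kolmogorov's interpolation inequality in the supremum norm reads
$$\varphi^j\|\mathcal R^{(j)}\|\lesssim\|\mathcal R\|+\big(\|\mathcal R\|\,\varphi^{2j}\|\mathcal R^{(2j)}\|\big)^{1/2}.$$
Since the order of $\mathcal R$ is arbitrary, the expansion can be differentiated any number of times, uniformly.

*Logarithms.* For $\beta=2,4$ and diagonal $x,y$, it is known [12] that
$$\prod_{j<l}\big((x_l-x_j)(y_l-y_j)\big)^\beta\int e^{\operatorname{tr}xUyU^*}dU=\sum_{\varpi\in S_N}Q_\varpi(x,y)e^{x\cdot\varpi y},$$
where the $Q_\varpi$ are polynomials. Insert this into the joint law of the spectra at phases $0$ and $\varphi$, and put $u,v=(x\pm\varpi y)/2$. Then $M$ is a finite sum, with coefficients rational in $\epsilon$, of integrals of polynomials against
$$\exp\big[-\tfrac12(1+\epsilon^2)(|u|^2+|v|^2/\epsilon^2)\big]$$
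over polyhedral cones.

Cut the cones by the coordinate hyperplanes and triangulate them. In each simplicial cone, rescale by $\epsilon$ the coordinates of the generators with $v\ne0$. Their $v$-parts lie in one orthant, so the quadratic form is coercive on the domain at $\epsilon=0$. Each integral is therefore analytic at $\epsilon=0$. So for small $\epsilon>0$, $M$ is a convergent Laurent series in $\epsilon$. By uniqueness of asymptotic expansions, no logarithm occurs. ∎

### D. Singular coefficients

Put $\kappa=1+\beta\sigma^2$ and $\bar\kappa=\langle\kappa\rangle_0$. Taylor's formula and $0\le f\le1$ give, for all $A_I$,
$$\big|f-1+\tfrac12\kappa|A_I|^2\big|\lesssim(\kappa|A_I|^2)^{5/4}.$$
For $k\ge2$, Lemma 1 and Jensen's inequality give $\|g_j\|_{5/2}\lesssim\|g_j\|_2<\infty$ under $\mathbb P_0$. Thus $\langle\kappa^{5/4}\rangle_0\lesssim\bar\kappa^{5/4}$, and the density of $A_I$ is
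$$q_I\Big[1-\tfrac12\bar\kappa|A_I|^2+O\big((\bar\kappa|A_I|^2)^{5/4}\big)\Big].\tag{3.10}$$

In particular, the gap $s=\sqrt2|A_I|$ of a pair has density $\gamma_Is^\beta(1-\nu_Is^2+o(s^2))$, with $\nu_I=\bar\kappa/4$. For $\beta=1$ the width of a triple has density $\gamma'_Is^4(1+o(1))$. Both $\gamma_I$ and $\gamma_I'$ are fixed multiples of $q_I$.

**Theorem 3.** For the Gaussian ensembles fix $N$ and $i$, and put $\xi=2\tan(\varphi/2)>0$. Up to an even polynomial in $\xi$ and an error $O(\xi^{\beta+13/2})$,
$$M=\mu_\beta\,\xi^{\beta+3}\Lambda(\xi)\sum_{I\ni i,\,|I|=2}\gamma_I\Big(1+\frac{\beta^2-7}{\beta+5}\nu_I\xi^2\Big)+1_{\beta=1}\,\xi^7\sum_{I\ni i,\,|I|=3}\mu'_{a}\gamma'_I .$$
Here $a$ is the position of $i$ in $I$, and the constants satisfy
$$\mu_1=\frac14,\quad\mu_2=\frac{16}{15\sqrt\pi},\quad\mu_4=-\frac{512}{105\sqrt\pi},\quad\mu_1'+\mu_2'+\mu_3'=\frac{54\sqrt3}{35\sqrt\pi}.$$

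*Proof.* We compute the limit of $T_\eta$ at fixed $N$. The seminorms of $w_I$ are bounded by multiples of the conditional probability of $|A_I|\le\eta_k$. So a cluster of size $k$ contributes $O(\eta_k^{d_k-p}|\ln\eta|^L)$ to a coefficient of order $p$, and disappears if $d_k>p$. Clusters of size 1 give only even powers. For $p\le\beta+4$, this leaves the pairs and, when $\beta=1$ and $p=5$, the triples.

For a pair, Proposition 1(b) requires the Taylor data of degrees 0 and 2. We average them with $q_I\langle1_{\mathcal G_I}\,\cdot\,\rangle_0$ and over $b,B_c$. Both $1_{\mathcal G_I}$ and the value of $\chi_I$ at $A_I=0$ tend to 1 almost surely. The derivative of $\chi_I$ with respect to $|A_I|^2$ has mean modulus $O(\sum_k\eta_k^{2\beta-1})\to0$, since $\mathbb P_0(|x_j-m|<s)=O(s^{2\beta+1})$. The remaining data are integrable, because $\bar\kappa<\infty$.

Thus the factor $\chi_If$ contributes $1-\frac12\bar\kappa|A_I|^2$. The $\epsilon^2$ term of the weight, produced by (3.7), is linear in the first-order jet (3.4). The mean of this jet is $-\frac12(\bar\kappa-1)W$. It acts as the dilation of $(A_I,B_I)$ by $1-\frac12(\bar\kappa-1)\epsilon^2$, which multiplies $D_a$ by $1-(\bar\kappa-1)\epsilon^2$ to this order.

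The singular part that a pair contributes to $G$ is therefore
$$\gamma_I\epsilon^{\beta+1}\Lambda(\epsilon)\big[a_1\big(1-(\bar\kappa-1)\epsilon^2\big)+a_2\bar\kappa\epsilon^2\big],$$
where $a_1,a_2$ depend only on $\beta$. Division by $1+\epsilon^2$ in (3.1) leaves a correction proportional to $\bar\kappa$, that is, to $\nu_I$.

For a triple, the coefficient of $\epsilon^5$ depends only on $w_I(0,B,0)$. In the limit it is a multiple of $q_I$ depending only on $a$.

None of these constants depends on $N$. They are read off from the cases $N=2$ and $N=3$ in the Appendix. ∎

## IV. The Scaling Function

Let $N\to\infty$ with $i/N$ in a compact subset of $(0,1)$. Let $\Delta\asymp N^{-1/2}$ be the spacing given by the semicircle law at the $i$-th quantile.

We use two published results. By gap universality [13, Theorem 2.3] and the classical limit theorems [14], any fixed number of consecutive gaps at such an index, divided by $\Delta$, converge in law to the gaps of the sine process of class $\beta$. The limiting gap density is $\gamma s^\beta(1-\nu s^2+o(s^2))$, where [14]
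$$(\gamma,\nu)=\Big(\frac{\pi^2}6,\frac{\pi^2}{10}\Big),\quad\Big(\frac{\pi^2}3,\frac{2\pi^2}{15}\Big),\quad\Big(\frac{16\pi^4}{135},\frac{8\pi^2}{35}\Big)\qquad(\beta=1,2,4).\tag{4.1}$$
For $\beta=1$, the sum of two consecutive gaps has density asymptotic to $\gamma's^4$, with $\gamma'=\pi^4/270$.

By Fatou's lemma the mean gaps in the bulk are $\gtrsim\Delta$. Hence $|\langle x_j-x_i\rangle|\gtrsim|j-i|\Delta$ for all $j$, and we may take $\ell$ to be a fixed multiple of $\Delta$.

### A. Existence of the limit

We show that $u_N(y)=(e_i(\Delta y)-e_i(-\Delta y))/\Delta$ converges in law for each real $y$. Use (3.3) with $I=\{i\}$. For small $\epsilon=\tan h$,
$$e_i(h)=\cos h\,\big[x_i-\tfrac\beta2\tau\epsilon^2+\epsilon B_{ii}+\epsilon^2R(\epsilon B_{ii},\epsilon)\big].\tag{4.2}$$

*Taylor coefficients.* The first two terms of (4.2) cancel in $u_N$. The Taylor coefficients of $R$ are universal polynomials in those of $\Sigma$.

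Realize $B$ inside one infinite Gaussian matrix indexed by $j-i\in\mathbb Z$. Each Taylor coefficient of $\Sigma$ is then a homogeneous polynomial in the finitely supported sequence $g$, with values in $L^2$. By Lemma 2 and Cauchy's estimate it is bounded for $\sum g_j^2\le1$. By polarization it extends continuously to all square-summable sequences.

The sequence $(\Delta g_{i+j})_{j\ne0}$ converges in law in that space. Indeed, its finite sections converge, and Lemma 1 with $q=2$ controls its tail. So the Taylor coefficients of $u_N$ at zero converge jointly in law, to a limit depending only on $\beta$.

*Continuation.* Lemmas 1 and 2 give $\|\sigma Z(1+|B_{ii}|)\|_{3/2}\lesssim1/\Delta$. So, outside an event of probability $O(\delta^{3/2})+o(1)$, formula (4.2) is analytic for $|h|\le\delta\Delta$ and its last two terms are $O(\Delta)$. We may also assume $|x_i|+|\tau|\lesssim N/\delta$, because $|\tau|\le\sqrt N\sigma$. The third derivative of the first two terms is then $O(N\Delta)$. Hence $\Delta^2|e_i'''|\lesssim\delta^{-3}$ on half the disc.

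By stationarity the same holds around any real phase. Cover a fixed interval $[-y,y]$ by $O(1/\delta)$ such discs, and note that $u_N(0)=u_N''(0)=0$ and $u_N'(0)=2B_{ii}$. With probability $1-O(\delta^{1/2})-o(1)$, the function $u_N$ is analytic on a fixed convex neighbourhood of the interval, with a bound independent of $N$.

Map this neighbourhood conformally onto a disc, fixing zero. Then $u_N(y)$ is approximated, uniformly on this event, by fixed linear combinations of finitely many Taylor coefficients at zero. Letting $\delta\to0$ proves convergence in law.

Since $\|u_N(y)\|_4\lesssim|y|$, the second moments converge too. Thus $\mathcal M(y)=\lim M(\Delta y)/\Delta^2$ exists. By (3.9) and Vitali's theorem all derivatives converge for $y>0$, and
$$\Phi_\beta(\pi y)=\tfrac12\mathcal M''(y),\qquad|\Phi_\beta^{(j)}(X)|\lesssim|X|^{-j}.\tag{4.3}$$

### B. The algebraic tail

The coefficients in Theorem 2 are bounded and the remainder is uniform. By uniqueness of asymptotic expansions the coefficients converge, and their limits form a complete expansion of $\Phi_\beta$, which may be differentiated termwise.

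This expansion lies in the reduced space. To see it, average (3.6) over $K$ consecutive levels with a common $\ell$. Intervals that cross the ends of the window contribute $O(1/K)$. The other intervals appear summed over all positions $a$, so Proposition 1(c) applies to them. Let $N\to\infty$ and then $K\to\infty$. We obtain (3.8) for the limit function, with $T_\eta$ in the reduced space, and we remove $\eta$ as before.

It remains to take the limit of the coefficients in Theorem 3. The density (3.10) is log-concave along rays, being a marginal of a log-concave function. It therefore decays exponentially beyond $|A_I|\asymp\bar\kappa^{-1/2}$. Since $|A_I|/\Delta$ has a nonzero limit in law, $\bar\kappa\Delta^2$ stays bounded. Normalization then bounds $q_I\Delta^{d_k}$.

So the error in (3.10) is uniform in units of $\Delta$. The convergence of the gap distributions now forces
$$\gamma_I\Delta^{\beta+1}\to\gamma,\qquad\nu_I\Delta^2\to\nu,\qquad\gamma'_I\Delta^5\to\gamma'.$$
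Each bulk level belongs to two pairs and three triples. Inserting (4.1) in Theorem 3 and differentiating twice gives formula (4.4) of our main result.

**Theorem 4.** Consider the Gaussian ensembles with $\beta=1,2,4$, and let $N\to\infty$ with $i/N$ in a compact subset of $(0,1)$.

(a) $C(X/\pi\sqrt c)/c$ converges locally uniformly to a function $\Phi_\beta(X)$ depending only on $\beta$. The measures $\sum_n(c_n/c)\delta_{n/\sqrt c}$ converge weakly, and the limit has a continuous density $P_\beta(t)$ on $t\ne0$.

(b) $\Phi_\beta$ has a complete expansion in terms $|X|^p\ln^j|X|$, where $j<\#\{k\ge1:p\in d_k+2\mathbb N\}$. For $\beta=2,4$ only $j=0$ occurs. Up to even polynomials,
$$\begin{aligned}
\Phi_1&=\Big(\frac{X^2}2-\frac{X^4}8\Big)\ln|X|+\frac{3\sqrt3}{25\pi^{3/2}}|X|^5+O(X^6\ln|X|),\\
\Phi_2&=\frac{64}{9\pi^{3/2}}|X|^3\Big(1-\frac3{25}X^2\Big)+O(|X|^7),\\
\Phi_4&=-\frac{2^{14}}{675\pi^{3/2}}|X|^5\Big(1+\frac{96}{245}X^2\Big)+O(|X|^9).
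\end{aligned}\tag{4.4}$$

(c) As $t\to\infty$, $P_\beta$ has the complete expansion obtained by transforming (b) term by term. It begins with (1.3). For $\beta=2,4$ it contains only the powers $t^{-2-\beta-2j}$, $j\in\mathbb N$.

*Proof.* Part (b) has been proved. It shows that $\Phi_\beta$ is continuous at zero, so the convergence statements in (a) follow from Lévy's continuity theorem.

Split $\Phi_\beta$ with a smooth cutoff at the origin. By (4.3), all derivatives of order at least two of the outer part are integrable. Its transform is therefore continuous for $t\ne0$ and decreases rapidly.

The inner part is transformed term by term [15], since a remainder of high order has many integrable derivatives. With $y=X/\pi$, the transform (1.2) sends $|y|^p$ with $p$ odd to $-\pi^{-1}p!\sin(\pi p/2)\,t^{-p-1}$. It sends $y^p\ln|y|$ with $p$ even to $-\frac12p!\cos(\pi p/2)\,t^{-p-1}$. Even powers contribute nothing. This gives (1.3). ∎

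## V. Conclusions

In the bulk of the Gaussian ensembles, the tail predicted in [2] is the first term of a complete expansion, whose exponents are set by the codimensions $d_k$ of $k$-fold degeneracies. The first coefficients are determined by the spacing distributions at small distance. For example, the coefficient of $|X|^3$ in $\Phi_2$ is $64/(9\pi^{3/2})\approx1.277$; the cubic curve drawn through numerical data in [2] used $1.033$.

The uniform estimates are proved only for Gaussian ensembles, and the symmetry-breaking band matrices of [2] are not treated. The pointwise tails refer to the scaling limit. At finite rank, single coefficients $c_n$ also feel the point $\varphi=\pi$: for the middle level with $N$ odd, $e_i(\varphi+\pi)=-e_i(\varphi)$, so all even $c_n$ vanish.

## Appendix

Let $Y_l$ be a spherical harmonic of degree $l\neq1$ on $\mathbb R^d$, with unit mean square. Expand $rY_l$ in the Hermite eigenfunctions $r^lY_lL_j^{(l+d/2-1)}(r^2/2)$. Its squared component in degree $m=l+2j$ is
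$$\frac2{\Gamma(d/2)}\,\frac{\Gamma(\frac{l+d+1}2)^2}{\Gamma(\frac{l-1}2)^2}\,\frac{\Gamma(\frac{m-1}2)^2}{\Gamma(\frac{m-l}2+1)\,\Gamma(\frac{m+l+d}2)}.\tag{A.1}$$

**Rank 2.** Here $d=\beta+1$, and the eigenvalues are $\frac12\operatorname{tr}A\pm r/\sqrt2$ with $r=|A^0|$. The gap density has $\gamma_I=2^{-\beta}/\Gamma(d/2)$ and $\nu_I=\frac14$. By (A.1) with $l=0$, $M$ is a smooth function minus
$$2\,\Gamma(\tfrac{d+1}2)^2\,\Gamma(\tfrac d2)^{-2}\,{}_2F_1\big(-\tfrac12,-\tfrac12;\tfrac d2;\cos^2\varphi\big).$$
Gauss's connection formula gives the singular part of $M$:
$$-\frac{\Gamma(\frac{d+1}2)^2\,\Gamma(-1-\frac d2)}{2\pi\Gamma(d/2)}\,|\sin\varphi|^{d+2}\Big(1+\frac{(d+1)^2}{2(d+4)}\sin^2\varphi+\dots\Big).\tag{A.2}$$
For $d=2$ the factor $\Gamma(-1-d/2)$ is replaced by $-\ln|\sin\varphi|$. Substituting $\sin\varphi=\xi/(1+\xi^2/4)$ gives the constants $\mu_\beta$ and the factor $(\beta^2-7)/(\beta+5)$. For $\beta=1,2$ the leading terms agree with the Appendix of [2].

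**Rank 3, GOE.** Here $d=5$. The ordered traceless spectra form the sector $re^{i\omega}$, $0<\omega<\pi/3$, with angular density $\frac32\sin3\omega$. The width of the spectrum is $\sqrt2\,r\cos(\omega-\pi/6)$. Integrating over $\omega$ gives
$$\gamma'_I=1/(6\sqrt{3\pi}).\tag{A.3}$$

We have $\sum_i\langle e_i(0)e_i(\varphi)\rangle=\cos\varphi+\sum_mw_me^{-m\theta}$, where now $w_m$ are the squared Hermite components of $re^{i\omega}$. The invariant harmonics are the Legendre polynomials $\mathsf P_n(\cos3\omega)$, of degree $l=3n$. Put
$$I_n=\tfrac12\int_{-1}^1F\,\mathsf P_n\,dx,\qquad F(x)=e^{(i/3)\arccos x}.$$
Testing $(1-x^2)F''-xF'+F/9=0$ against $\mathsf P_{n+2}-\mathsf P_n$ gives
$$\big((n+3)^2-\tfrac19\big)I_{n+2}=\big(n^2-\tfrac19\big)I_n .$$
Direct integration gives $|I_0|^2=243/256$ and $|I_1|^2=81/4900$. Hence
$$A_n:=(2n+1)|I_n|^2\frac{\Gamma(\frac{3n}2+3)^2}{\Gamma(\frac{3n-1}2)^2}=b_n(U_{n+2}-U_n),\qquad U_n=\frac{\Gamma(\frac n2+1)^2}{\Gamma(\frac{n-1}2)^2}.$$
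Here $b_n=81/64$ for even $n$ and $b_n=243/64$ for odd $n$. Note that $U_0=1/(4\pi)$ and $U_1=0$.

Put $K=m/2+7/4$ and $y_n=\frac32(n+\frac12)$. By (A.1), for $m\ge2$,
$$w_m=\frac8{3\sqrt\pi}\frac{\Gamma(\frac{m-1}2)^2}{\Gamma(K)^2}\sum_{n\equiv m\ (2),\ 3n\le m}A_n\frac{\Gamma(K)^2}{\Gamma(K-y_n)\Gamma(K+y_n)}.$$
With $v=y_n/\sqrt K$, Stirling's formula shows that the last ratio is
$$e^{-v^2}\big[1-K^{-1}(v^2/2+v^4/6)\big]+O(K^{-2}e^{-v^2/2}).$$

Sum by parts, using $U_n=u^3/8+\mathrm{const}\cdot u+O(1/u)$ with $u=n-\frac12$. The boundary term is $S+o(1)$, where $S=-b_0U_0=-81/(256\pi)$ for even $m$, and $S=-b_1U_1=0$ for odd $m$. By the Euler–Maclaurin formula, the remaining sum is a combination of $K^{3/2}$ and $K^{1/2}$, up to $o(1)$. Thus
$$w_m=a\,m^{-3}+a'm^{-4}+\frac8{3\sqrt\pi}\Big(\frac2m\Big)^{9/2}(S+o(1)),$$
where $a,a'$ depend only on the parity of $m$.

In $\sum w_me^{-m\theta}$, the alternating powers of $m$ give smooth functions of $\theta$. The powers $m^{-3}$ and $m^{-4}$ give integer powers of $\theta$ and logarithms. The error gives a polynomial plus $o(\theta^{7/2})$. The power $m^{-9/2}$ gives $\Gamma(-\frac72)\theta^{7/2}$ plus a smooth function.

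Averaging $S$ over the two parities and using $\theta\sim\varphi^2/2$, we find the term $-9\varphi^7/(70\pi)$. The sum of $M$ over the three levels therefore contains $9\varphi^7/(35\pi)$. Dividing by (A.3) gives $\mu'_1+\mu'_2+\mu'_3=54\sqrt3/(35\sqrt\pi)$.
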